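# Worst-Case Optimal Hypertableau Reasoning for Description Logics with Composite Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a hypertableau calculus for the description logic $\mathcal{SHOIQ}^+$ extended with keys. A key may consist of any number of simple roles and, unlike the keys of OWL 2, it constrains anonymous as well as named individuals. Composite keys correspond to cyclic clauses, for which pairwise blocking and the usual nominal introduction rule are inadequate. We replace the former by a blocking condition based on representative families, and we generalize the latter to tuples of individuals. The calculus decides satisfiability in 3NExpTime if numbers are coded in unary, and in 4NExpTime if they are coded in binary. We prove matching lower bounds for both codings. The calculus does not branch on Horn clause sets, and without composite keys it retains the 2NExpTime bound of Motik, Shearer, and Horrocks.

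## 1. Introduction

Description logics (DLs) are the formal basis of the ontology language OWL, and they are often used to describe the structure of data. Such descriptions usually involve *keys*: a room is identified by its building and its number, and a booking by its room and its time slot. A key with one component is essentially a number restriction. A *composite* key, which has several components, forbids certain cycles, so it does not fit the tree-like model constructions used in DL reasoning. OWL 2 applies keys only to named individuals (Parsia, Sattler, & Schneider, 2008).

Motik, Shearer, and Horrocks (2009) developed a hypertableau calculus for $\mathcal{SHOIQ}^+$, a DL with nominals, inverse roles, and number restrictions. Their main theorem states that this calculus decides satisfiability in 2NExpTime. The calculus works on star-shaped clauses, and composite keys are not of this shape.

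In this paper, we extend that theorem to keys over simple roles that apply to all individuals, and we determine the exact complexity of the resulting logic. Theorems 1 and 2 give the following bounds.

| Knowledge bases | Running time of the calculus | Matching lower bound |
|---|---|---|
| No composite keys | 2NExpTime, as for Motik et al. | No |
| Keys, unary numbers | 3NExpTime | Yes |
| Keys, binary numbers | 4NExpTime | Yes |

Both lower bounds need only keys with at most two components. Since $\mathcal{SHOIQ}^+$ is in NExpTime, they show that keys cannot be compiled away even in exponential time. They also show that the coding of numbers changes the complexity, which is not so without keys. We know of no published calculus or complexity bound for keys of this kind in a DL that combines nominals, inverse roles, and number restrictions.

## 2. Preliminaries

We use $\mathcal{SHOIQ}^+$ as defined by Motik et al. (2009). A *role* is an atomic role or its inverse, and we identify $R^-(s,t)$ with $R(t,s)$. A role is *simple* if it has no transitive subrole. Concepts are built from atomic concepts and nominals $\{a\}$ using the Boolean connectives, $\exists R.C$, $\forall R.C$, $\exists S.\mathsf{Self}$, ${\geq}n\,S.C$, and ${\leq}n\,S.C$, where $S$ is simple.

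A knowledge base $\mathcal K$ consists of concept and role inclusions; transitivity, symmetry, and reflexivity axioms; disjointness, asymmetry, and irreflexivity axioms for simple roles; and assertions $C(a)$, $R(a,b)$, $a\approx b$, and $a\not\approx b$. The semantics is the standard one, and models may be infinite.

**Definition 1** (Key). A *key* is an axiom $\mathsf{Key}_n(C;S_1,\dots,S_k)$, where $n\geq1$, $k\geq0$, $C$ is a concept, and the $S_j$ are simple roles. An element $e$ of an interpretation $I$ *matches* the key at the *values* $d_1,\dots,d_k$ if $e\in C^I$ and $\langle e,d_j\rangle\in S_j^I$ for all $j$. The key holds in $I$ if at most $n$ elements match it at each tuple of values. It is *composite* if $k\geq2$. We omit $n$ when $n=1$.

The roles of a key need not be functional. We write $\exp_j$ for the $j$-fold iteration of $x\mapsto 2^x$, and $j$NExpTime for nondeterministic time $\exp_j(\mathrm{poly})$.

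## 3. Motivation and Algorithm Overview

We first show why composite keys need new techniques, then outline these techniques, and finally discuss earlier work.

### 3.1 Problems Caused by Composite Keys

The first problem concerns blocking. Consider the axioms

$$A\sqsubseteq\exists R.A\sqcap\exists T.\mathsf{Self}\sqcap\exists S.(\{a\}\sqcup\{b\}),\qquad R\sqsubseteq T,\qquad \mathsf{Key}(A;T,S).$$

They generate an $R$-chain $s_1,s_2,s_3,\dots$ in which consecutive individuals must have different $S$-values. Pairwise blocking ignores these values, so $s_2$ may block $s_3$. Unraveling then places a copy of $s_2$ below $s_2$, which violates the key.

The second problem concerns nominal introduction. An individual whose key values are all roots cannot be copied freely, so one would like to make it a root. Consider, however,

$$A\sqsubseteq\exists R^-.A\sqcap\exists S.\{a\},\qquad\mathsf{Key}(A;R,S).$$

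Each root in $A$ has a successor whose key values are that root and $a$. Promoting all such successors does not terminate.

The two problems interact. We could record root neighbors in the blocking labels, but then the depth of the trees would depend on the number of roots. The known termination argument bounds the number of roots in terms of this depth, so it would become circular.

### 3.2 The Algorithm at a Glance

Each individual has a bounded number of *links*, which lead to its witnesses for at-least restrictions. Role assertions are kept only along links. As a result, exchanging one subtree for another can violate a key only through a coincidence between two bounded sets of roots.

We therefore block an individual by a *family* of earlier individuals: for every small set of roots, some member of the family must cause no new coincidence with that set. The number of nonblocked individuals is then bounded independently of the number of roots, which breaks the circularity.

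Finally, we promote an individual only if each of its key values is a root that is linked to by some blockable individual other than its own successors. This bounds the nesting of new roots by the depth of the trees.

### 3.3 Related Work

**Reasoning without keys.** $\mathcal{SHOIQ}$ is NExpTime-complete (Tobies, 2000), also with binary numbers (Pratt-Hartmann, 2005). Goal-directed procedures include the tableau calculus of Horrocks and Sattler (2007), where nominal introduction originates, and the consequence-based calculus of Tena Cucala, Cuenca Grau, and Horrocks (2021). From Motik et al. (2009) we take the *Hyp*-rule, pruning, anywhere blocking, canonical names for roots, and the idea of an invariant relating the level of a root to the depth of its neighbors.

**Keys.** Calvanese, De Giacomo, and Lenzerini (2001) and Artale, Franconi, Peñaloza, and Sportelli (2017) obtained ExpTime bounds for keys in expressive DLs without nominals. Keys along paths were studied, also without nominals, by Calvanese et al. (2008) and Kourtis and Pratt-Hartmann (2017). Our results do not cover paths. Lutz, Areces, Horrocks, and Sattler (2005) combined keys with nominals, but their key values are concrete data, which cannot be identified by keys in turn. Nominal schemas (Krötzsch, Maier, Krisnadhi, & Hitzler, 2011) express cycles through named individuals. Rudolph and Glimm (2010) handled conjunctive queries with nominals, inverse roles, and counting, but the violation of a key involves inequalities and is not such a query.

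**Combinatorial tools.** Blocking by comparison of bounded neighborhoods goes back to Levy and Rousset (1998). Our blocking condition uses the representative families of Monien (1985), and Lemma 5 rests on a weak form of the skew set-pair inequality (Bollobás, 1965; Frankl, 1982). Our lower bounds combine inequalities of the form $x\leq yz$, studied by Givan, McAllester, Witty, and Kozen (2002), with the sequence of Sylvester (1880).

## 4. The Satisfiability Checking Algorithm

The algorithm translates a knowledge base into clauses (Section 4.1) and then applies derivation rules (Section 4.2).

### 4.1 Preprocessing

**Definition 2** (Clause Set). A *clause set* $\mathcal C$ is a finite set of axioms of the following three kinds, in which all concepts are atomic.

- A *local clause* is an implication $U_1\wedge\dots\wedge U_m\to V_1\vee\dots\vee V_\ell$ with atoms of the form $A(x)$, $A(y_i)$, $R(x,x)$, or $R(x,y_i)$. Each $y_i$ must occur in a role atom of the antecedent.
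- An *at-least clause* has the form $A(x)\to{\geq}n\,R.B(x)$ with $n\geq1$.
- A *key* has the form $\mathsf{Key}_n(A;R_1,\dots,R_k)$.

The set is *Horn* if $\ell\leq1$ in all local clauses and $n=1$ in all keys. An *input ABox* is a finite nonempty set of assertions $A(a)$ with $A$ atomic.

**Lemma 1.** *From a $\mathcal{SHOIQ}^+$ knowledge base $\mathcal K$ with keys, one can compute in polynomial time an equisatisfiable pair $(\mathcal C,\mathcal A)$ of a clause set and an input ABox, with the same coding of numbers. The set $\mathcal C$ contains a composite key only if $\mathcal K$ does.*

*Proof.* We may assume that $\mathcal K$ mentions an individual. For each individual $a$, take a fresh concept $O_a$, add $O_a(a)$ and $\mathsf{Key}(O_a;)$, and replace $\{a\}$ with $O_a$. The original assertions become the inclusions $O_a\sqsubseteq C$, $O_a\sqsubseteq\exists R.O_b$, $O_a\sqsubseteq O_b$, and $O_a\sqsubseteq\neg O_b$. Replace the concept $C$ of each key with a fresh $A$, and add $C\sqsubseteq A$.

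The standard structural transformation reduces all concept inclusions to propositional clauses and inclusions $A\sqsubseteq C$, where $C$ is one of $\forall R.B$, ${\geq}n\,R.B$, ${\leq}n\,S.B$, $\exists S.\mathsf{Self}$, and $\neg\exists S.\mathsf{Self}$. Here $\exists R.B$ is written as ${\geq}1\,R.B$.

Next, read the symmetry of $R$ as $R^-\sqsubseteq R$. For each $A\sqsubseteq\forall R.B$ and each transitive subrole $T$ of $R$, add $A\sqsubseteq\forall T.B_T$, $B_T\sqsubseteq\forall T.B_T$, and $B_T\sqsubseteq B$, with $B_T$ fresh. Then delete the transitivity axioms. A model of the old axioms satisfies the new ones if $B_T$ is interpreted as $B\sqcap\forall T.B$. Conversely, given a model of the new axioms, add to each role the transitive closures of its transitive subroles. This restores transitivity and preserves the role inclusions, and the added axioms ensure that the universal restrictions still hold. Simple roles do not change, so neither keys nor the other axioms on simple roles are affected.

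Finally, replace $A\sqsubseteq{\leq}n\,S.B$ for $n\geq1$ with $A(x)\wedge S(x,y)\to Q(x,y)$ and $\mathsf{Key}_n(B;Q^-)$, where $Q$ is fresh. Every other inclusion or role axiom is trivial, a local clause, or an at-least clause. ∎

Thus nominals and at-most restrictions are treated as keys with zero and one component, respectively.

### 4.2 The Hypertableau Calculus with Keys

Fix $\mathcal C$ and $\mathcal A$. Each at-least clause with number $n$ is given $n$ *slots* of its own. Let $D$ be the total number of slots, and let $q=(D+2)^2$.

**Definition 3** (Hypertableau Algorithm).

**Individuals.** The individuals of $\mathcal A$ are *roots* of *level* 0. If $\kappa\in\mathcal C$ is a key with bound $n$ and $k$ roles, $u_1,\dots,u_k$ are roots, and $1\leq i\leq n$, then $\langle\kappa,u_1,\dots,u_k,i\rangle$ is a root of level $1+\max_j\mathsf{lev}(u_j)$, where $\max\emptyset=0$.

For each individual $s$ and slot $f$, the *blockable* individual $s.f$ is a *successor* of $s$. We write $t'$ for the predecessor of a blockable individual $t$. Roots have *depth* 0, and $\mathsf{dep}(s.f)=\mathsf{dep}(s)+1$. Individuals of depth at least 2 are *deep*. Let $\prec$ order the individuals by depth and then lexicographically.

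**ABoxes.** An ABox may contain assertions $A(s)$ and $R(s,t)$, *links* $f(s,t)$ from $s$ to the *target* $t$ for slots $f$, *renamings* $u\mapsto v$ between roots, and $\bot$. An individual is *present* if it is an argument of an assertion or a link. The *canonical name* $\|u\|$ of a root is obtained by following renamings as far as possible.

The set $N(s)$ consists of $s$ and all individuals *adjacent* to $s$, that is, sharing a role assertion with it. A root $u$ is a *hub* if some blockable individual that is not a successor of $u$ links to $u$. Matching a key in an ABox is defined as in Definition 1.

**Blocking.** The *view* $V(s)$ of a present deep individual $s$ is $\{s,s'\}$ if $\mathcal C$ has no composite key. Otherwise, it consists of $N(s)$ and all roots that are link targets of members of $N(s)\setminus\{s'\}$.

An *isomorphism* $\sigma:V(t)\to V(s)$ is a bijection with $\sigma(t)=s$ and $\sigma(t')=s'$ that preserves, in both directions, the property of being a root and all concept and role assertions.

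By induction on $\prec$, a deep individual $s$ is *directly blocked* if $s'$ is not blocked and the following holds:

> For each set $Z$ of at most $q$ present roots, there are a present, nonblocked, deep $t\prec s$ and an isomorphism $\sigma:V(t)\to V(s)$ that fixes every element of $V(t)\cap Z$.

An individual is *blocked* if it is directly blocked or its predecessor is blocked.

**Merging.** To merge $s$ into $t$, perform the following steps.

1. *Prune* the proper descendants of $s$: delete all assertions and links that have one of them as an argument.
2. Delete all links from $s$. For each $v\neq s$ that does not link to $s$, delete the role assertions between $s$ and $v$.
3. Replace the argument $s$ with $t$ in all assertions and links. If $s$ is a root, add $s\mapsto t$.

**Derivation Rules.** The rules are given in Table 1 and apply to present individuals. In the *Key*-rule, the individual of greater depth is merged into the other one. Of two roots, the one of higher level is merged into the other. Ties are broken by $\prec$.

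*Table 1: Derivation Rules*

| Rule | Precondition | Conclusions |
|---|---|---|
| *Hyp* | An instance of a local clause has all its antecedent atoms, and none of its consequent atoms, in the ABox. | Add one consequent atom, or $\bot$ if there is none. |
| $\geq$ | $f$ is a slot of $A(x)\to{\geq}n\,R.B(x)$, the ABox contains $A(s)$ but no $f$-link from $s$, and $s$ is not blocked. | Add $f(s,s.f)$, $R(s,s.f)$, and $B(s.f)$. |
| $\bot$ | The ABox contains $f(s,t)$ and $g(s,t)$ for distinct slots $f,g$ of one clause. | Add $\bot$. |
| *NI* | A blockable $s$ matches a key $\kappa$ with bound $n$ at values $u_1,\dots,u_k$ that are all hubs. | For one $i\leq n$, merge $s$ into the canonical name of $\langle\kappa,u_1,\dots,u_k,i\rangle$. |
| *Key* | The *NI*-rule is not applicable, and $n+1$ distinct individuals match a key with bound $n$ at the same values. | Merge two of these individuals. |

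**Derivation.** A *derivation* is a tree of ABoxes that starts with $\mathcal A$. An ABox is a leaf if it contains $\bot$ or no rule applies to it. Otherwise, its children are all conclusions of one arbitrarily chosen rule application. An ABox without $\bot$ is *clash-free*.

Blocking restricts only the $\geq$-rule. We first describe the shape of the derived ABoxes.

**Lemma 2** (Preservation). *Each ABox in a derivation has the following properties.*

1. *Each $s$ has at most one link per slot. Its target is a root, $s$ itself, a successor of $s$, or the predecessor of $s$.*
2. *Each present blockable $s$ is the target of a link from $s'$.*
3. *Distinct adjacent individuals are joined by a link in some direction. A link $f(s,t)$ for a slot of $A(x)\to{\geq}n\,R.B(x)$ is accompanied by $A(s)$, $R(s,t)$, and $B(t)$.*
4. *The relation $\mapsto$ is functional and acyclic. If $u\mapsto v$, then $u$ is not present and $\mathsf{lev}(v)\leq\mathsf{lev}(u)$.*

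*Proof.* The properties hold initially, and the $\geq$- and $\bot$-rules preserve them. So does the *Hyp*-rule, since it adds role assertions only between equal or adjacent individuals.

Suppose that $s$ is merged into $t$, and note that $t$ is not pruned. Property 2 is preserved because all descendants of $s$ disappear. Property 3 is preserved because Step 2 keeps exactly those role assertions between $s$ and another individual that lie along surviving links. Property 4 is preserved because the *NI*-rule uses canonical names, and a root is merged only into a present root of no greater level.

Property 1 is clear if $t$ is a root. Otherwise, the *Key*-rule was applied and both $s$ and $t$ are blockable. If some value $y$ is blockable, then $s,t\in N(y)$, so $t$ is a sibling of $s$, or $s'$, or the predecessor of $s'$. If all values are roots, then one of them is not a hub, since the *NI*-rule is not applicable. Both $s$ and $t$ are then successors of this value, so they are siblings. All surviving links to $s$ come from $s'$, and in each case $t$ is a permitted target for $s'$. ∎

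We often use the following consequence: if a blockable $s$ is adjacent to a root $u\neq s'$, then $s$ links to $u$, so $u$ is a hub. Moreover, $|N(s)|\leq D+2$ for blockable $s$, and each view has at most $q$ elements.

**Lemma 3** (Soundness). *If $(\mathcal C,\mathcal A)$ is satisfiable, then every derivation has a branch on which all ABoxes are clash-free.*

*Proof.* Let $I$ be a model. Interpret the slots as total functions so that, at each element of $A^I$, the slots of $A(x)\to{\geq}n\,R.B(x)$ select $n$ distinct witnesses. For each key and tuple of values, fix an enumeration of the matching elements. Interpret $\langle\kappa,u_1,\dots,u_k,i\rangle$ as the $i$th element matching $\kappa$ at $u_1^I,\dots,u_k^I$, or arbitrarily if there is no such element. Let $(s.f)^I=f^I(s^I)$.

Call a clash-free ABox *true* if its assertions hold in $I$, each link $f(s,t)$ satisfies $f^I(s^I)=t^I$, and each renaming $u\mapsto v$ satisfies $u^I=v^I$. The input ABox is true.

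In a true ABox the $\bot$-rule is not applicable, by Lemma 2(3) and the choice of witnesses. The *Hyp*- and $\geq$-rules have a true conclusion. The *NI*- and *Key*-rules have a conclusion that merges two individuals with the same interpretation, and this conclusion is true as well. The claim follows by induction. ∎

**Lemma 4** (Completeness). *If some derivation has a clash-free leaf $\mathcal B$, then $(\mathcal C,\mathcal A)$ is satisfiable.*

*Proof.* We build a model by exchanging blocked subtrees one at a time. Links, views, and blocking always refer to $\mathcal B$.

An *unfolding* is a forest $J$ in which each node $v$ has an *origin* $h(v)$ present in $\mathcal B$. The nodes of depth at most 1 are the present individuals of depth at most 1, and they are their own origins. All other nodes have deep origins. Each node has as many children as its origin has present successors. We read $J$ as an interpretation:

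- $A(v)$ holds iff $A(h(v))\in\mathcal B$.
- If $v=w$ or one of $v,w$ is a root, then $R(v,w)$ holds iff $R(h(v),h(w))\in\mathcal B$.
- If the parent $p$ of $v$ is not a root, then the roles between $v$ and $p$ are those between $h(v)$ and $h(v)'$ in $\mathcal B$.
- No other role atoms hold.

Let $N_J(v)$ consist of $v$ and its neighbors in this interpretation. By Lemma 2, $\mathcal B$ itself is an unfolding, with $h$ the identity.

A *violation* consists of a key with bound $n$, a set $X$ of $n+1$ nodes, and a tuple of values at which all of them match. Let $Y$ be the set of these values. Each member of $X$ is equal or adjacent to each member of $Y$. There is no violation in $\mathcal B$, since neither the *NI*-rule nor the *Key*-rule is applicable.

**The exchange step.** Let $J$ be a finite unfolding without violations. Let $u$ be a node with parent $p$ such that $s=h(u)$ is directly blocked, $h(p)=s'$, and the subtree at $u$ is an exact copy of the subtree of $\mathcal B$ at $s$. Form a set $Z$ by taking, for each $v\in N_J(p)\setminus\{u\}$,

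- $v$ and all roots to which $v$ links, if $v$ is a root;
- all roots adjacent to $v$, otherwise.

Then $|Z|\leq(D+2)(D+1)\leq q$. The blocking condition provides a nonblocked deep $t$ and an isomorphism $\sigma:V(t)\to V(s)$ fixing $V(t)\cap Z$. Obtain $J^*$ by replacing the subtree at $u$ with a copy $T$ of the subtree of $\mathcal B$ at $t$. Let $u^*$ be the top node of $T$.

We claim that $J^*$ has no violation. Suppose that it has one. Then $X\cup Y$ meets $T$, since the rest of $J^*$ is part of $J$. Three cases are immediate.

- If $Y$ contains only roots, then $X$ contains a node of $T$. Its origin is deep and matches the key at these roots, which are therefore hubs. So the *NI*-rule is applicable to $\mathcal B$.
- If $X$ contains only roots, then $h$ maps the violation to a violation in $\mathcal B$.
- If all nonroots of $X\cup Y$ lie in $T$, then $h$ is injective on $X\cup Y$ and again yields a violation in $\mathcal B$.

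In the remaining case, there are nonroots $x\in X$ and $y\in Y$ of which exactly one lies in $T$. They are adjacent, so $\{x,y\}=\{p,u^*\}$. Hence one of $X,Y$ is contained in $N_{J^*}(p)$, and the other in $N_{J^*}(u^*)$. Define $\pi$ on $N_{J^*}(p)$ by $\pi(u^*)=u$ and $\pi(v)=v$ otherwise.

Assume first that $\mathcal C$ has no composite key, so $Y$ is $\{p\}$ or $\{u^*\}$. In the first case, $\pi$ yields a violation in $J$. In the second case, we send $p$ to $t'$ and all other nodes to their origins. This yields a violation in $\mathcal B$, because $t'$ and $s'$ have the same concepts.

Now assume that $\mathcal C$ has a composite key. Define $\tau$ on $N_{J^*}(u^*)$ as follows: $\tau(p)=p$; $\tau(w)=\sigma(w)$ for a root $w$; and for $w\in T$, $\tau(w)$ is the node with origin $\sigma(h(w))$ in the subtree of $J$ at $u$. Both $\pi$ and $\tau$ are injective and preserve concepts. We show that, for all $v\in N_{J^*}(p)$, $w\in N_{J^*}(u^*)$, and roles $R$,

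$$R(v,w)\text{ in }J^*\quad\text{implies}\quad R(\pi(v),\tau(w))\text{ in }J.\tag{1}$$

If $v=u^*$ or $(v,w)=(p,u^*)$, this holds because $\sigma$ is an isomorphism. If $v\neq u^*$ and $w=p$, the atom is unchanged. In all other cases $\pi(v)=v$ and at least one of $v,w$ is a root. By Lemma 2, one of the following holds.

- $w$ is a root, and either $v$ is not a root, or $v=w$, or $v$ links to $w$. Then $w\in V(t)\cap Z$, so $\tau(w)=w$ and the atom is unchanged.
- $v$ is a root and $h(w)$ links to $v$. Then $v\in V(t)\cap Z$, so $\sigma(v)=v$. Thus $\sigma$ maps $R(v,h(w))$ to $R(v,\sigma(h(w)))$, and $R(v,\tau(w))$ holds in $J$.

This proves (1). Applying $\pi$ to one of $X,Y$ and $\tau$ to the other yields a violation in $J$, which is a contradiction. The claim follows.

**The model.** Start with $\mathcal B$. For the depths $2,3,\dots$ in turn, apply the exchange step to each node of that depth whose origin is blocked. When a node is considered, its parent has a nonblocked origin and its own subtree is still an exact copy, so the step is applicable. Each depth contains finitely many nodes and eventually stops changing. Let $J$ be the limit. All origins in $J$ are nonblocked. All keys hold in $J$, since a violation is finite and would appear at some stage.

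For each node $v$, define $\nu:N_J(v)\to N(h(v))$. If $v$ is a root, let $\nu=h$. Otherwise, $\nu$ fixes roots, sends $v$ to $h(v)$ and its parent to $h(v)'$, and sends each child to the successor of $h(v)$ whose position it occupies. Exchanges use isomorphisms of views. Hence $w$ and $\nu(w)$ have the same concepts, and the roles between $v$ and $w$ are exactly those between $h(v)$ and $\nu(w)$. The image of $\nu$ contains all link targets of $h(v)$.

If the antecedent of a local clause holds in $J$ with $x$ mapped to $v$, then $\nu$ maps it into $\mathcal B$. The *Hyp*-rule is not applicable, so the image of some consequent atom is in $\mathcal B$, and this atom holds in $J$.

If $A(v)$ holds and $A(x)\to{\geq}n\,R.B(x)$ is in $\mathcal C$, then $h(v)$ has links for all $n$ slots, because it is not blocked. Their targets are distinct, because the $\bot$-rule is not applicable. Their preimages under $\nu$ provide $n$ witnesses for $v$.

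Finally, merging carries concept assertions along renamings, so $J$ satisfies $\mathcal A$ if each $a$ is interpreted as $\|a\|$. ∎

We now turn to termination. Let $n_C$ and $n_R$ be the numbers of atomic concepts and atomic roles in $(\mathcal C,\mathcal A)$, and let

$$\Lambda=\begin{cases}2^{2n_C+4n_R}&\text{if }\mathcal C\text{ has no composite key,}\\ q\cdot2^{q(n_C+1)+q^2n_R}\cdot(q+1)^{q^2}&\text{otherwise.}\end{cases}$$

**Lemma 5.** *Each ABox in a derivation contains at most $\Lambda$ nonblocked deep individuals.*

*Proof.* Without composite keys, views contain no roots. Nonblocked deep individuals then have pairwise nonisomorphic views, and there are at most $2^{2n_C+4n_R}$ isomorphism types.

With composite keys, there are at most $q\cdot2^{q(n_C+1)+q^2n_R}$ types. Let $t_1\prec\dots\prec t_m$ be nonblocked deep individuals whose views have the same type. List each $V(t_i)$ as $a_{i,1},\dots,a_{i,\ell}$ so that all maps $a_{i,r}\mapsto a_{j,r}$ are isomorphisms. Since $t_j$ is not blocked, there is a set $Z_j$ of at most $q$ roots such that, for every $i<j$, some position $r$ satisfies $a_{i,r}\in Z_j$ and $a_{i,r}\neq a_{j,r}$. Put

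$$X_j=\{(r,a_{j,r})\mid 1\leq r\leq\ell\},\qquad Y_j=(\{1,\dots,\ell\}\times Z_j)\setminus X_j.$$

Then $|X_j|\leq q$, $X_j\cap Y_j=\emptyset$, and $X_i\cap Y_j\neq\emptyset$ for $i<j$.

We show by induction on $e$ that any sequence with these three properties and all $|Y_j|\leq e$ has length at most $(q+1)^e$. This is clear for $e=0$. For $e>0$, each $Y_j$ with $j>1$ contains some $z\in X_1$. Fix $z$ and keep only the pairs with $z\in Y_j$. None of their sets $X_j$ contains $z$, so deleting $z$ from their sets $Y_j$ preserves the three properties. Hence $m\leq1+q(q+1)^{e-1}\leq(q+1)^e$. Taking $e=q^2$ proves the lemma. ∎

Let $\delta=\Lambda+2$. Let $k$ be the largest number of roles in a key of $\mathcal C$, or 1 if there is no composite key. Let $\gamma$ be the number of individuals in $\mathcal A$ plus the sum of the bounds of all keys.

**Lemma 6** (Termination). *Each branch of a derivation involves at most*

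$$U=\gamma^{(\delta+1)k^{\delta}}\,(D+1)^{\delta}$$

*individuals and has length polynomial in $U+n_C+n_R$. In particular, each derivation is finite.*

*Proof.* The ancestors of a present nonblocked individual are present and nonblocked. By Lemma 5, the $\geq$-rule is therefore applied only at depth at most $\Lambda+1$. So all individuals have depth at most $\delta$.

Next we prove the following invariant.

> (∗) Each present root has level at most $\delta$. If a blockable $v$ links to a root $u\neq v'$, then $\mathsf{lev}(u)+\mathsf{dep}(v)\leq\delta$.

Only the merging of some $s$ into a root $t$ can affect (∗). If $s$ is a root, then $\mathsf{lev}(t)\leq\mathsf{lev}(s)$ and the successors of $s$ are pruned, so (∗) is preserved. If $s$ is blockable, then all new links go from $s'$ to $t$. We consider the two rules.

(*NI*-rule) Each value is a hub, so it has level at most $\delta-1$ by (∗). Thus $\mathsf{lev}(t)\leq\delta$. If $s'$ is blockable, then $s$ is deep and links to every value. Therefore $\mathsf{lev}(t)\leq1+\delta-\mathsf{dep}(s)=\delta-\mathsf{dep}(s')$. This also holds for a key without roles, since $\mathsf{dep}(s)\leq\delta$.

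(*Key*-rule) The root $t$ is already present, so we may assume that $s'$ is blockable. Some value $y$ is blockable, as otherwise the *NI*-rule would apply to $s$. Since $y\in N(s)$, we have $\mathsf{dep}(y)\geq\mathsf{dep}(s')$. Moreover, $y$ is adjacent to $t$. If $t\neq y'$, then $y$ links to $t$, and $\mathsf{lev}(t)+\mathsf{dep}(s')\leq\mathsf{lev}(t)+\mathsf{dep}(y)\leq\delta$. If $t=y'$, then $y$ has depth 1, so $y=s'$. The new links then lead to the predecessor of $s'$, and (∗) does not constrain them.

This proves (∗). Let $\rho_\ell$ be the number of roots of level at most $\ell$. Then $\rho_0\leq\gamma$ and $\rho_{\ell+1}\leq\gamma\rho_\ell^k$, so $\rho_\ell\leq\gamma^{(\ell+1)k^\ell}$. The tree of each root contains at most $(D+1)^\delta$ individuals of depth at most $\delta$. This gives the bound $U$.

Call an individual *eliminated* once it has been pruned or merged into another one. An eliminated individual never returns. For roots, this follows from Lemma 2(4). A blockable $s.f$ is created only when $s$ has no $f$-link, and from then on $s$ has an $f$-link until $s$ is eliminated. By induction on depth, $s.f$ is therefore created at most once.

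An assertion or link disappears only when one of its arguments is eliminated. Hence each rule application eliminates an individual, adds $\bot$, or adds an assertion or link that has not yet occurred on the branch. A branch thus has at most $1+U+n_CU+(n_R+D)U^2$ steps. Derivations are finitely branching, so they are finite. ∎

We can now state the main result.

**Theorem 1.** *Let $\mathcal K$ be a $\mathcal{SHOIQ}^+$ knowledge base with keys over simple roles, and let $(\mathcal C,\mathcal A)$ be as in Lemma 1. Every derivation for $(\mathcal C,\mathcal A)$ is finite, and it has a clash-free leaf if and only if $\mathcal K$ is satisfiable. The resulting algorithm runs in*

1. *2NExpTime if $\mathcal K$ has no composite key, under either coding of numbers;*
2. *3NExpTime if numbers are coded in unary;*
3. *4NExpTime if numbers are coded in binary.*

*If $\mathcal C$ is Horn, then every derivation consists of a single branch.*

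*Proof.* Correctness follows from Lemmas 1, 3, 4, and 6. On a Horn clause set, each rule application has exactly one conclusion.

The numbers $n_C$, $n_R$, and $k$ are polynomial in $|\mathcal K|$, and $D$, $q$, and $\gamma$ are at most exponential. In Case 1, $\delta$ is exponential and $k=1$, so $U$ is doubly exponential. In Case 2, $q$ is polynomial, so $\delta$ is exponential and $U$ is triply exponential. In Case 3, $\delta$ is doubly exponential and $U$ is quadruply exponential.

The algorithm guesses one branch. An applicable rule can be found by enumerating clause instances, tuples of key values, sets $Z$, and bijections between views. This takes time $(U+|\mathcal K|)^{\mathrm{poly}(q,|\mathcal K|)}$, which is within the stated bound in each case. ∎

## 5. Discussion

The bound of Lemma 6 allows the number of roots to be squared at each level. In this section we show that a knowledge base can force such growth, and we deduce that Cases 2 and 3 of Theorem 1 are optimal. We then consider role chains.

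### 5.1 Counting with Keys

Let $n\geq3$, and let $m$ be $2^n-1$ or $2^{2^n}-1$. Fix atomic concepts $L$, $\mathit{Min}$, and $\mathit{Max}$, and some roles $f$, each with an *offset* $\varepsilon_f\in\{-1,0,1\}$. An *indexing* of an interpretation is a map $\mathsf{ind}:L\to\{0,\dots,m\}$ with two properties:

- Within $L$, the concepts $\mathit{Min}$ and $\mathit{Max}$ hold exactly at index $0$ and $m$, respectively.
- If $d,e\in L$ and $f(d,e)$ holds, then $\mathsf{ind}(e)\equiv\mathsf{ind}(d)+\varepsilon_f\pmod{m+1}$.

**Lemma 7.** *In time polynomial in $n$ and the number of roles $f$, one can construct axioms with the following properties. Every model has an indexing. Every interpretation with an indexing, in which the roles $f$ are functional, extends to a model by interpreting fresh symbols and adding elements that occur in no old atomic concept or role. For $m=2^n-1$, the axioms are in $\mathcal{ALCI}$. For $m=2^{2^n}-1$, they are in $\mathcal{ALCHOIQ}$ with binary numbers and keys with bound 1 and two roles.*

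*Proof.* For $m=2^n-1$, store the index in $n$ atomic concepts. The usual counter axioms (Tobies, 2000), relativized to $L$, copy or increment it along $f$ or $f^-$.

For $m=2^{2^n}-1$, take a fresh concept $W$ disjoint from $L$. Each element of $W$ stores an *address* $j<2^n$ and a three-bit *tag* in $n+3$ atomic concepts. Add

$$W(w),\quad W\sqsubseteq\exists\mathit{next}.W\sqcap\exists\mathit{all}^-.\{w\},\quad\{w\}\sqsubseteq{\leq}2^{n+3}\,\mathit{all}.W,$$

and let $\mathit{next}$ increment the $n+3$ bits cyclically. Each combination of address and tag then occurs exactly once. Four tags give the *digits* $[j,b,c]$ with $b,c\in\{0,1\}$, which form a concept $H$. Three other tags give elements $[j,0]$, $[j,1]$, and $[j,*]$. Using a fresh subrole, an existential restriction, and counter axioms, we can require an edge from each element with a given tag to the element with a given tag at the same or the next address.

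Require $\mathit{cf}$-edges from $[j,b,c]$ to $[j,*]$, to $[j,1-c]$, and, if $j+1<2^n$, to $[j+1,bc]$. Add

$$L\sqsubseteq{\geq}2^n\,\mathit{dig}.H,\qquad\mathsf{Key}(H;\mathit{cf},\mathit{dig}^-),$$

and forbid $\mathit{dig}$-edges to the digits $[0,b,0]$. The key says that distinct digits of one element have no common $\mathit{cf}$-neighbor. Hence each $d\in L$ has exactly one digit $[j,b_j,c_j]$ at each address, with $c_0=1$ and $c_{j+1}=b_jc_j$. Put $\mathsf{ind}(d)=\sum_jb_j2^j$. The $c_j$ are the carries for adding 1, so bit $j$ of $\mathsf{ind}(d)+1$ is $b_j\oplus c_j$. We define $\mathit{Min}$ and $\mathit{Max}$ on $L$ by universal restrictions on $\mathit{dig}$.

Now consider a role $f$. Call the pair $([j,b,c],[j,\bar b,\bar c])$ *bad* if

- $\varepsilon_f=0$ and $\bar b\neq b$, or
- $\varepsilon_f=1$ and $\bar b\neq b\oplus c$, or
- $\varepsilon_f=-1$ and $b\neq\bar b\oplus\bar c$.

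Take fresh roles $S_1,S_2$, require an $S_2$-edge for each bad pair, and add

$$f^-\sqsubseteq S_1,\quad\mathit{dig}^-\sqsubseteq S_1,\quad\mathit{dig}\sqsubseteq S_2,\quad\mathsf{Key}(\top;S_1,S_2).$$

Suppose that $f(d,e)$ holds with $d,e\in L$, and that a digit $g$ of $d$ and a digit $\bar g$ of $e$ form a bad pair. Then the distinct elements $g$ and $e$ both match the key at $d,\bar g$, which is impossible. So $\mathsf{ind}$ is an indexing.

Conversely, given an indexing, add the elements of $W$, give each element of $L$ the digits of its index, and add only the required edges. The key on $H$ holds by the definition of the carries. For the key of $f$, the elements with $S_1$-value $d$ are $f(d)$ and the digits of $d$. Two such digits have different addresses, so they share no $S_2$-value. A digit of $d$ and $f(d)$ share none either, since no bad pair occurs. ∎

### 5.2 Forcing Large Products

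For $k\in\{1,2\}$, let $C\hookrightarrow C_1\times\dots\times C_k$ abbreviate the axioms $C\sqsubseteq\exists f_j.C_j$, $\top\sqsubseteq{\leq}1\,f_j.\top$, and $\mathsf{Key}(C;f_1,\dots,f_k)$, with fresh roles $f_j$. They state that $(f_1,\dots,f_k)$ is an injection from $C$ into the product.

An injection bounds a set by a product only from above. To force equality, we use the sequence $\beta_0=1$, $\beta_{i+1}=\beta_i(\beta_i+1)$. The numbers $\beta_i+1$ form Sylvester's sequence. Since $1/\beta_i-1/\beta_{i+1}=1/(\beta_i+1)$, we have

$$\sum_{i<m}\frac1{\beta_i+1}=1-\frac1{\beta_m}.\tag{2}$$

Let $M=\beta_{m-1}$, so that $M\geq\exp_2(m-2)$. Let $B^+$ abbreviate $B\sqcup\{o\}$, and let $B^\circ$ abbreviate $B\sqcap\exists\mathit{fst}^-.(B\sqcap\mathit{Max})$. Consider the following axioms, in which only the indicated roles have offsets.

| | Axioms | Roles |
|---|---|---|
| (3) | $B\sqcup P\sqcup X\sqsubseteq L$, $\ \neg L(o)$, $\ B\sqcap\mathit{Min}\sqsubseteq\{e\}$, $\ (P\sqcap\mathit{Max})(p)$ | |
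| (4) | $B\sqcap\neg\mathit{Min}\hookrightarrow B\times B^+$ | $\mathit{fst},\mathit{snd}$; offset $-1$ |
| (5) | $P\hookrightarrow B\sqcap\mathit{Max}$, $\ P\hookrightarrow X\sqcap\mathit{Min}$ | |
| (6) | $X\sqcap\neg\mathit{Max}\hookrightarrow X$ | offset $1$ |
| (7) | $X\sqcap\neg\mathit{Max}\hookrightarrow P\times B^+$ | offset $0$ |
| (8) | $\mathit{Row}\hookrightarrow B^\circ$, $\ \mathit{Col}\hookrightarrow B^\circ$, $\ \mathit{Row}\sqcap\mathit{Col}\sqsubseteq\bot$ | |
| (9) | $B\sqcap\mathit{Max}\sqcap\exists\mathit{snd}.B\hookrightarrow\mathit{Cell}$ | |
| (10) | $\mathit{Cell}\hookrightarrow\mathit{Row}\times\mathit{Col}$ | $\mathit{row},\mathit{col}$ |

**Lemma 8.** *Axioms (3)–(10) have a model with an indexing. In every such model, $|\mathit{Row}|=|\mathit{Col}|=M$, and $(\mathit{row},\mathit{col})$ is a bijection from $\mathit{Cell}$ to $\mathit{Row}\times\mathit{Col}$.*

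*Proof.* Consider a model with an indexing. Let $B_i$, $P_i$, and $X_i$ be the parts of $B$, $P$, and $X$ with index $i$, and let $x=|P|$. By (3) and (4), $|B_0|\leq1$ and $|B_{i+1}|\leq|B_i|(|B_i|+1)$, so $|B_i|\leq\beta_i$. By (5), $x\leq|B_m|$, so $x$ is finite. By (5)–(7), $x\leq|X_i|\leq|P_i|(\beta_i+1)$ for $i<m$. Since $P_m$ is nonempty, (2) gives

$$x=\sum_{i\leq m}|P_i|\geq x\Bigl(1-\frac1{\beta_m}\Bigr)+1,$$

that is, $x\geq\beta_m$. Consequently,

$$\beta_m\leq x\leq|B_m|\leq|B_{m-1}|(|B_{m-1}|+1)\leq\beta_m.$$

Thus $|B_{m-1}|=M$, and $(\mathit{fst},\mathit{snd})$ maps $B_m$ onto $B_{m-1}\times(B_{m-1}\cup\{o\})$. Now (8) gives $|\mathit{Row}|,|\mathit{Col}|\leq M$, and (9) gives $|\mathit{Cell}|\geq M^2$. Together with (10), this proves the second claim.

For the first claim, take disjoint sets with $|B_i|=\beta_i$, $|X_i|=\beta_m$, $|P_m|=1$, $|\mathit{Row}|=|\mathit{Col}|=M$, $|\mathit{Cell}|=M^2$, and $|P_i|=\beta_m/(\beta_i+1)$ for $i<m$. The last numbers are integers, because $\beta_m=\prod_{i<m}(\beta_i+1)$. By (2), $|P|=\beta_m$. After adding $o$, all required injections can be chosen as bijections that respect the offsets. ∎

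### 5.3 Optimality of the Algorithm

We use the standard encoding of computations by Wang tiles (van Emde Boas, 1997). For a fixed nondeterministic Turing machine, there is a constant $c$ such that each input $w$ can be translated in polynomial time into a tile set with two properties. If some finite rectangle has a tiling with a white border, then the machine accepts $w$. If the machine accepts $w$ within $\theta$ steps, then every square with side at least $c(\theta+|w|+1)$ has such a tiling.

**Theorem 2.** *Satisfiability of $\mathcal{SHOIQ}^+$ knowledge bases with keys over simple roles is 3NExpTime-complete with unary numbers and 4NExpTime-complete with binary numbers. The lower bounds hold for $\mathcal{ALCHOIF}$ and $\mathcal{ALCHOIQ}$, respectively, with keys that have bound 1 and at most two roles.*

*Proof.* The upper bounds are given by Theorem 1. The two choices of $m$ yield $M\geq\exp_3(n-1)$ and $M\geq\exp_4(n-1)$, respectively. It therefore suffices to construct, in time polynomial in $n$ and the size of a tile set, a knowledge base with two properties: it is satisfiable if the $M\times M$ square can be tiled, and each of its models yields a tiling of some finite square. We start from (3)–(10) and the axioms of Lemma 7. By Lemma 8, we may identify cells with pairs of a row and a column.

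**Lookups.** A *pointer pair* $(f,g)$ consists of functional roles with $\mathit{Cell}\sqsubseteq\exists f.\mathit{Row}\sqcap\exists g.\mathit{Col}$. Given concepts $C_1,C_2$ and pointer pairs $(f_1,g_1),(f_2,g_2)$, we can express the following condition:

> (†) No cells $z_1\in C_1$ and $z_2\in C_2$ satisfy $(f_1(z_1),g_1(z_1))=(f_2(z_2),g_2(z_2))$.

Take fresh roles $S_1,S_2$ and add $\mathsf{Key}(\top;S_1^-,S_2^-)$. For each $i$ and each $f\in\{f_i,g_i\}$, take a fresh role $Q$ and add $Q\sqsubseteq f$, $Q\sqsubseteq S_i$, and $\mathit{Cell}\sqcap C_i\sqsubseteq\exists Q.\top$.

If (†) fails, then the common row and the common column both match the key at $z_1,z_2$, although they are distinct. Conversely, suppose that (†) holds, and interpret the fresh roles minimally. Two distinct elements matching the key at $z_1,z_2$ would form both $\{f_1(z_1),g_1(z_1)\}$ and $\{f_2(z_2),g_2(z_2)\}$, with $z_i\in C_i$. As rows and columns are disjoint, this contradicts (†).

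For a concept $C$ and a pointer pair $(f,g)$, let $C[f,g]$ be a fresh atomic concept. Impose (†) with the pairs $(f,g)$ and $(\mathit{row},\mathit{col})$, once for $C[f,g]$ and $\neg C$, and once for $\neg C[f,g]$ and $C$. Every pair of a row and a column is a cell. Hence these conditions say exactly that a cell $z$ is in $C[f,g]$ iff the cell $(f(z),g(z))$ is in $C$.

**The grid.** Take concepts $E,F\sqsubseteq\mathit{Cell}$. Add the four keys $\mathsf{Key}(C;f)$ with $C\in\{E,F\}$ and $f\in\{\mathit{row},\mathit{col}\}$, so that $E$ and $F$ are partial matchings between rows and columns. Add functional roles $\mathit{up},v$ that map each cell to a row, and $\mathit{rt},u$ that map each cell to a column. We use the abbreviations

$$\begin{aligned}
\mathit{First}&=\neg\exists\mathit{row}^-.F,&\mathit{Bottom}&=\exists\mathit{row}.\mathit{First},&\mathit{Top}&=\exists u.\mathit{Last},\\
\mathit{Last}&=\neg\exists\mathit{col}^-.F,&\mathit{Left}&=\exists\mathit{col}.\exists\mathit{col}^-.(E\sqcap\mathit{Bottom}),&\mathit{Right}&=\exists\mathit{col}.\mathit{Last},
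\end{aligned}$$

and add the axioms

$$(\mathit{Row}\sqcap\mathit{First})(a),\qquad\mathit{Row}\sqsubseteq\exists\mathit{row}^-.E,\qquad\mathit{Cell}\sqsubseteq E[\mathit{row},u],$$

$$\mathit{Cell}\sqcap\neg\mathit{Top}\sqsubseteq F[\mathit{up},u],\qquad\mathit{Cell}\sqcap\neg\mathit{Right}\sqsubseteq F[v,\mathit{col}]\sqcap E[v,\mathit{rt}].$$

Finally, take an atomic concept for each tile, and require each cell to be in exactly one of them. Cells in $\mathit{Bottom}$, $\mathit{Top}$, $\mathit{Left}$, and $\mathit{Right}$ must carry tiles that are white on the respective side. For each tile $T$, add

$$\mathit{Cell}\sqcap T\sqcap\neg\mathit{Top}\sqsubseteq\bigsqcup_{T'\text{ fits above }T}T'[\mathit{up},\mathit{col}],$$

$$\mathit{Cell}\sqcap T\sqcap\neg\mathit{Right}\sqsubseteq\bigsqcup_{T'\text{ fits to the right of }T}T'[\mathit{row},\mathit{rt}].$$

**Correctness.** In a model, let $a_0$ be the interpretation of $a$. Let $b_i$ be the $E$-partner of $a_i$, and let $a_{i+1}$ be the $F$-partner of $b_i$ unless $b_i\in\mathit{Last}$. Both matchings are injective and $a_0$ has no $F$-partner, so the $a_i$ are distinct. Since $\mathit{Row}$ is finite, the sequence ends at some $b_\ell\in\mathit{Last}$.

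At the cell $(a_i,b_j)$, the role $u$ leads to $b_i$. The cell is thus in $\mathit{Top}$ iff $i=\ell$, and in $\mathit{Right}$ iff $j=\ell$. It is in $\mathit{Bottom}$ if $i=0$, and in $\mathit{Left}$ if $j=0$. If $i<\ell$, then $\mathit{up}$ leads to $a_{i+1}$. If $j<\ell$, then $v$ leads to $a_{j+1}$, and so $\mathit{rt}$ leads to $b_{j+1}$. The cells $(a_i,b_j)$ therefore carry a tiling of a square with a white border.

Conversely, suppose that the $M\times M$ square can be tiled. Take the model from the proof of Lemma 8, with rows $a_i$ and columns $b_j$ for $i,j<M$. Let $E$ consist of the cells $(a_i,b_i)$, and $F$ of the cells $(a_{i+1},b_i)$ with $i<M-1$. At $(a_i,b_j)$, let $u,\mathit{up},v,\mathit{rt}$ lead to $b_i,a_{i+1},a_{j+1},b_{j+1}$, with subscripts modulo $M$. Assign the tiles, give each $C[f,g]$ its intended meaning, and interpret the auxiliary roles minimally. Then extend the result by Lemma 7. The added elements occur in no old atomic concept or role, so they satisfy the remaining axioms vacuously. ∎

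### 5.4 Role Chains

The DL $\mathcal{SROIQ}$ adds regular sets of inclusions $R_1\circ\dots\circ R_j\sqsubseteq R$ to $\mathcal{SHOIQ}^+$. With binary numbers, these cause no further increase in complexity.

**Corollary 1.** *Satisfiability of $\mathcal{SROIQ}$ knowledge bases with keys over simple roles and binary numbers is 4NExpTime-complete.*

*Proof.* Hardness follows from Theorem 2. For each role $R$, one can compute in exponential time a finite automaton that accepts exactly the role chains that the role inclusions force to be contained in $R$ (Horrocks, Kutz, & Sattler, 2006; Kazakov, 2008). In Lemma 1, we treat transitivity as a chain inclusion and encode each $A\sqsubseteq\forall R.B$ with one fresh concept per state. We add $A\sqsubseteq Q$ for initial states $Q$, $Q\sqsubseteq\forall S.Q'$ for transitions from $Q$ to $Q'$ on $S$, and $Q\sqsubseteq B$ for final states. We then delete the chain inclusions.

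An old model extends to a new one by interpreting $Q$ as the set of elements reached from $A$ along a word leading to $Q$. Closing a new model under the role inclusions gives an old one, since simple roles do not change. Now $n_C$ and the number of local clauses are exponential, and $q$ remains exponential. Hence $\Lambda$ is still doubly exponential, and the proof of Theorem 1 applies. ∎

## 6. Conclusion

We have extended hypertableau reasoning to keys over simple roles that apply to all individuals. The calculus is worst-case optimal for this extension of $\mathcal{SHOIQ}^+$ under both codings of numbers, and it does not branch on Horn clause sets. Without composite keys it retains the 2NExpTime bound, although the problem is then in NExpTime.

The calculus has not been implemented, and an efficient blocking test would be needed for practical use. Our proofs also do not cover finite models or keys along paths: the model of Lemma 4 may be infinite, and its construction relies on each key value being equal or adjacent to the individual that it identifies.
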